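\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\ttt}{\mathbf{t}_{\lambda}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}
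\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Autocratic Strategies for Higher Moments\\ in Multi-State Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autocratic strategy fixes the expected total utility of a randomly terminated game, whatever the opponent does. We ask how many moments of the total can be fixed at once. Consider a finite multi-state game with deterministic transitions that lasts $N$ rounds on average. Suppose its long-run minimax and maximin values $m$ and $M$ are independent of the initial state and satisfy $m<M$. For large $N$ we construct strategies that fix at least $cN$ moments exactly, and at least $e^{cN}$ when $m<0<M$. If the opponent has a choice in every state and the utilities are rationally independent, these orders are optimal: the answer is $\Theta(N)$ when $0\notin[m,M]$ and $e^{\Theta(N)}$ when $m<0<M$, and the whole distribution can never be fixed. In almost every repeated game in which the opponent has a choice, the answer is at most one, $\Theta(N)$, or $e^{\Theta(N)}$. For the opponent's payoff in the Prisoner's Dilemma with payoffs $(5,3,1,0)$ it is $\Theta(N)$.
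\end{abstract}

\section{Introduction}

Reciprocity is usually modelled by a game that continues after each round with a fixed probability. The prospect of further rounds lets a player answer an opponent's gain with a later loss. In the Prisoner's Dilemma the answer can be exact. Boerlijst, Nowak and Sigmund \cite{BNS} found equalizer strategies, against which all strategies earn the same long-run payoff, and Press and Dyson \cite{PD} placed these in the larger class of zero-determinant strategies.

The theory was carried over to games of random length in \cite{HTS,IM}. McAvoy and Hauert \cite{MH} treated general action spaces and introduced the name \textbf{autocratic strategies}. Palasciano \cite{PAL} considered multi-state games with deterministic transitions, and described the values enforceable by opponent agnostic strategies through a pair of fixed point equations. Stochastic transitions are studied by McAvoy et al.\ \cite{MSH}, and Dimou and McAvoy \cite{DM} characterize all constraints that can be enforced in expectation in a repeated game. Recent work covers feedback strategies in multi-state games (Ueda \cite{UEDA26}) and opponents who decide when to leave (Kangas \cite{KAN}).

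The starting point of \cite{PAL} is a random variable, the total utility $\U$ collected before the game stops, and the goal there is to fix its expectation. An opponent facing such a strategy may still be able to change the variance of $\U$, and so need not be indifferent unless they are neutral to risk. This suggests the question that we study.
\begin{center}
\emph{How many moments of the total utility can one player fix?}
\end{center}
If $k$ moments are fixed, then every opponent who evaluates the total through a polynomial of degree at most $k$ is indifferent between all strategies.

We know of no earlier work on this question. The closest concerns nonlinear functions of the payoff in a single round. Ueda's deformed zero-determinant strategies \cite{UEDA21} enforce relations between moments of one-round payoffs, and \cite{DM} allows an arbitrary function of one round's actions. These results control expectations of sums over rounds. They do not apply to $\U^2$, which involves the correlation between every pair of rounds.

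\subsection{Description of the Results}

In state $s$ the autocrat and the opponent simultaneously choose actions $x$ and $y$. The utility $U(x,y;s)$ is added to the total and the state becomes $T(x,y;s)$. Another round follows with probability $\lambda$, so the expected number of rounds is $N\defeq(1-\lambda)^{-1}$. Let $\kappa(\lambda)$ be the supremum of all $k$ for which some strategy of the autocrat makes $\E\U,\ldots,\E\U^k$ independent of the opponent's strategy. No restriction is placed on the memory of either player.

Two numbers govern the answer. In the long run the autocrat can hold the average utility down to a value $m$, or keep it up to a value $M$. We call the game regular if these values do not depend on the initial state, as is the case in every repeated game. We call it generic if the opponent has at least two actions in each state and the utilities are linearly independent over $\mathbb{Q}$. Our main result, Theorem \ref{THM_main}, is that a regular generic game with $m<M$ satisfies
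\begin{align*}
\kappa(\lambda)=
\begin{cases}
\Theta(N) & \text{if } 0\notin[m,M],\\
e^{\Theta(N)} & \text{if } m<0<M,
\end{cases}
\qquad\text{as } \lambda\to1^-.
\end{align*}
In these games a patient autocrat can fix any prescribed number of moments, but never all of them. The number is exponentially larger if the running total can be driven in both directions.

The lower bounds (Theorem \ref{THM_lower}) do not need genericity. For instance, take a regular game and any nonzero $v\in(m,M)$. For large $N$ the autocrat can make the first $cN$ moments of $\U$ exactly what they would be if every round paid $v$. The exponential upper bound (Theorem \ref{THM_upper}) does not need regularity, and it also holds for all donation games.

For repeated games the classification is complete up to a null set of utility matrices, since almost every game with $m\geq M$ in which the opponent has a choice has $\kappa\leq1$ (Corollary \ref{COR_repeated}). We also determine the order of $\kappa$ for two standard games that are not generic, the classical Prisoner's Dilemma and the two-state donation game of \cite{SU,PAL}. We do not determine the constants in these estimates, and we do not classify the remaining multi-state games.

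\subsection{Outline of the Proofs}

Both constructions keep track of a promise, which lists the first $k$ moments of the utility still to come. Theorem \ref{THM_promises} says that a bounded family of promises can be kept if each of them can be rolled over for one round. This is the self-generation principle of Abreu, Pearce and Stacchetti \cite{APS}, applied to moment recursions of the kind studied by Sobel \cite{SOB}. It plays the role of the Bellman-type equation in \cite{PAL}.

Think of the running total as a particle on the line. The law of $\U$ is its discounted occupation measure. The autocrat can steer the particle over long distances, but the opponent disturbs it in every round. Each disturbance is a small signed measure near the particle. The autocrat replaces it by a more spread out measure with the same first $k$ moments, and cancels that measure later.

If the particle must drift to the right, the replacement has to lie ahead of it. Lagrange extrapolation from quadratically spaced nodes provides one whose tail decays faster than the discount as long as $k\leq cN$. Passing errors forward through such nodes is an idea from sigma-delta quantization, due to G\"unt\"urk \cite{GUN} and developed in \cite{DGK}. The amount currently owed is kept bounded by switching between two modes according to its sign, as in the feedback strategies of \cite{UEDA26}. If the particle can move both ways, a two-sided replacement is allowed, and we construct one that preserves $e^{cN}$ moments. The autocrat cancels it by sending the particle to a random destination with a slightly biased law.

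For the exponential upper bound, we compare the characteristic functions of $\U$ against two opponents. Their difference is bounded in a strip of width about $1/N$ and vanishes to order $k$ at the origin, so the Schwarz lemma makes it small. For the linear upper bound, we show that polynomials of degree much larger than $N$ determine the occupation measure of a drifting particle near its starting point. There the opponent's first move is visible.

\section{Game Theoretical Background and Notation}

\subsection{Multi-State Games}

We use the model of \cite{PAL}. A \textbf{multi-state game} has a finite set of states $\SSS$, an initial state $s_0$, finite nonempty action sets $\X_s$ and $\Y_s$, real utilities $U(x,y;s)$ and transitions $T(x,y;s)\in\SSS$. A \textbf{repeated game} has one state. Behavioural strategies $\p$ of the autocrat and $\q$ of the opponent assign a mixed action to every history, and the players randomize independently.

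A pair of strategies generates an infinite play, whose rounds we number from $1$. Let $\Z_n$ be the sum of the utilities in the first $n$ rounds. Throughout,
\begin{align*}
0<\lambda<1,\qquad \eps\defeq1-\lambda=N^{-1},\qquad u\defeq\max|U(x,y;s)|.
\end{align*}
The number of rounds $\ttt$ is independent of the play, with $\P(\ttt=n)=\eps\lambda^{n-1}$ for $n\geq1$. The \textbf{total utility} is $\U\defeq\Z_{\ttt}$, so that
\begin{align}
\label{EQN_occupation}
\E f(\U)=\eps\sum_{n\geq1}\lambda^{n-1}\,\E f(\Z_n).
\end{align}
This is the amount actually collected. The discounted sum along the infinite play has the same mean, but in general different higher moments.

\begin{defn}
A strategy $\p$ \textbf{fixes $k$ moments} if $\E f(\U)$ is independent of $\q$ for every $f$ in the space $\Pol_k$ of real polynomials of degree at most $k$. We write $\kappa(\lambda)$ for the supremum of all $k\geq0$ for which such a strategy exists.
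\end{defn}

A \textbf{promise} is a linear functional on $\Pol_k$. A signed measure with finite moments defines a promise, and we write $\mu\equiv\nu$ if two such measures agree on $\Pol_k$. Since $\Pol_k$ is translation invariant, this relation is preserved by convolution. We identify an integrable function with the measure of which it is the density, and $\delta_z$ is the unit mass at $z$. For a promise $\mu$ we set $(\delta_z*\mu)(f)\defeq\mu(f(z+\cdot))$.

When $s$ and $y$ are understood, we abbreviate $U_x\defeq U(x,y;s)$ and $T_x\defeq T(x,y;s)$. The average over $x$ under a mixed action $p$ is denoted $\E_p$. The letters $c$ and $C$ denote positive constants that may change from line to line and never depend on $\lambda$.

\begin{theorem}[Promises that can be kept]
\label{THM_promises}
Let $(\K_s)_{s\in\SSS}$ be nonempty bounded sets of promises. Suppose that for every $s$ and $\mu\in\K_s$ there is a mixed action $p$ with the following property. For every $y\in\Y_s$ there are $\mu_x\in\conv\K_{T_x}$ such that
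\begin{align}
\label{EQN_bellman}
\mu=\E_p\big[\delta_{U_x}*(\eps\delta_0+\lambda\mu_x)\big]\quad\text{on }\Pol_k.
\end{align}
Then for each $\mu\in\conv\K_{s_0}$ the autocrat has a strategy under which $\E f(\U)=\mu(f)$ for all $f\in\Pol_k$ and all $\q$.
\end{theorem}
\begin{proof}
The hypothesis extends to a convex combination $\mu=\sum_i a_i\mu^i$. Indeed, take $p=\sum_ia_ip^i$ and $\mu_x=\sum_ia_ip^i_x\mu^i_x/p_x$, with $\mu_x$ arbitrary if $p_x=0$. The autocrat starts with the promise $\mu$, plays the associated mixed action, and adopts the promise associated with the observed pair $(x,y)$. If $\mu^{(n)}$ is the promise after $n$ rounds, induction on (\ref{EQN_bellman}) gives
\begin{align*}
\mu(f)=\eps\sum_{j=1}^n\lambda^{j-1}\E f(\Z_j)+\lambda^n\,\E\big[\mu^{(n)}(f(\Z_n+\cdot))\big]
\end{align*}
for every $\q$. The promises are bounded and $|\Z_n|\leq un$, so the last term is $O(\lambda^nn^k)$. Now use (\ref{EQN_occupation}).
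\end{proof}

A history is \textbf{$\p$-accessible} if it has positive probability against some $\q$.

\begin{lem}[Continuation strategies]
\label{LEM_continuation}
If $\p$ fixes $k$ moments, then so does its continuation after any $\p$-accessible history, in the game started from the state reached.
\end{lem}
\begin{proof}
By induction it suffices to consider a history $(x,y)$ of length one with $p_x>0$. Let the opponent open with $y$ and vary their strategy only after this history. The change in $\E f(\U)$ is $\lambda p_x$ times the change in $\E f(U_x+\U')$, where $\U'$ is the total utility of the continuation game. Translation invariance of $\Pol_k$ gives the claim.
\end{proof}

\subsection{Long-Run Values}

Consider the fixed point equations
\begin{align}
\label{EQN_shapley}
m_s=\min_p\max_{y\in\Y_s}\E_p\big[\eps U_x+\lambda m_{T_x}\big],\qquad
M_s=\max_p\min_{y\in\Y_s}\E_p\big[\eps U_x+\lambda M_{T_x}\big],
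\end{align}
where $p$ ranges over mixed actions on $\X_s$. These are the equations of \cite{PAL} on the full game graph, with mixed actions allowed. By Shapley's theorem \cite{SHA} they have unique solutions. The solutions are the values of the zero-sum games started at $s$ in which the autocrat respectively minimizes and maximizes $\eps\E\U$.

\begin{defn}
The game is \textbf{regular} if $m_s\to m$ and $M_s\to M$ as $\lambda\to1^-$, with $m$ and $M$ independent of $s$.

It is \textbf{generic} if $|\Y_s|\geq2$ for all $s$ and the numbers $U(x,y;s)$, indexed by all triples $(x,y,s)$, are linearly independent over $\mathbb{Q}$.

It is \textbf{additive} if there are a number $\mathsf{c}>0$ and actions $y^0_s,y^1_s\in\Y_s$ such that $U(x,y^1_s;s)-U(x,y^0_s;s)=\mathsf{c}$ for all $x$ and $s$.
\end{defn}

Multiplying $U$ by a nonzero constant does not change $\kappa$. Replacing $U$ by $-U$ replaces $(m,M)$ by $(-M,-m)$.

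\begin{lem}[Steering]
\label{LEM_steering}
Suppose the game is regular and let $\tau>0$. There are functions $\phi^\pm:\SSS\to\R$, mixed actions $p^\pm_s$ on $\X_s$ and mixed actions $q_s$ on $\Y_s$ such that, for every $s$,
\begin{align}
\label{EQN_up}
\E_{p^+_s}\big[U_x+\phi^+(T_x)\big]&\geq\phi^+(s)+M-\tau\quad\forall\:y\in\Y_s,\\
\label{EQN_down}
\E_{p^-_s}\big[U_x+\phi^-(T_x)\big]&\leq\phi^-(s)+m+\tau\quad\forall\:y\in\Y_s,\\
\label{EQN_opponent}
\sum_yq_s(y)\big[U(x,y;s)+\phi^-(T(x,y;s))\big]&\geq\phi^-(s)+m-\tau\quad\forall\:x\in\X_s.
\end{align}
\end{lem}
\begin{proof}
Fix a discount factor $\lambda_0$ at which $|m_s-m|\leq\tau$ and $|M_s-M|\leq\tau$ for all $s$. Put $\phi^+(s)=\lambda_0M_s/(1-\lambda_0)$ and $\phi^-(s)=\lambda_0m_s/(1-\lambda_0)$. Divide (\ref{EQN_shapley}) by $1-\lambda_0$ and choose optimal mixed actions. The minimax theorem supplies $q_s$.
\end{proof}

\section{Enforceable Moments of $\U$ and Strategies}

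\subsection{Autocratic Strategies}

We can now state the main result.

\begin{theorem}[The number of enforceable moments]
\label{THM_main}
Suppose the game is regular and generic, and $m<M$. There are $c,C>0$ such that for all $\lambda$ sufficiently close to $1$,
\begin{align*}
cN\leq\kappa(\lambda)\leq CN\quad\text{if }0\notin[m,M],\qquad\qquad
e^{cN}\leq\kappa(\lambda)\leq e^{CN}\quad\text{if }m<0<M.
\end{align*}
\end{theorem}

It follows at once from the next two theorems. The first is proved in Sections \ref{SEC_linear} and \ref{SEC_exponential}, and the second in Section \ref{SEC_upper}.

\begin{theorem}[Lower bounds]
\label{THM_lower}
Suppose the game is regular and $m<M$.
\begin{enumerate}
\item[(a)] Let $v\in(m,M)$ be nonzero. There is $c>0$ such that, for all $\lambda$ sufficiently close to $1$, some strategy $\p$ ensures $\E\U^j=\E(v\ttt)^j$ for all $j\leq cN$ and all $\q$.
\item[(b)] If $m<0<M$, there is $c>0$ such that $\kappa(\lambda)\geq e^{cN}$ for all $\lambda$ sufficiently close to $1$.
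\end{enumerate}
\end{theorem}

\begin{theorem}[Upper bounds]
\label{THM_upper}
\leavevmode
\begin{enumerate}
\item[(a)] If the game is generic or additive, then $\kappa(\lambda)\leq e^{CN}$ for every $\lambda\in(0,1)$. In particular, no strategy makes the law of $\U$ independent of $\q$.
\item[(b)] If the game is regular and generic, and $m>0$ or $M<0$, then $\kappa(\lambda)\leq CN$ for all $\lambda$ sufficiently close to $1$.
\end{enumerate}
\end{theorem}

Some hypothesis is needed for an upper bound, since $\kappa=\infty$ when neither $U$ nor $T$ depends on $y$. For repeated games we can also settle the case $m\geq M$ almost everywhere. Equality cannot be ignored here, because $m=M$ for all games near matching pennies.

\begin{cor}[Almost every repeated game]
\label{COR_repeated}
Fix finite action sets $\X$ and $\Y$ with $|\Y|\geq2$. For Lebesgue almost every $U\in\R^{\X\times\Y}$, exactly one of the following holds.
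\begin{enumerate}
\item[(i)] $m\geq M$, and $\kappa(\lambda)\leq1$ for every $\lambda$.
\item[(ii)] $m<M$, $0\notin[m,M]$, and $\kappa(\lambda)=\Theta(N)$ as $\lambda\to1^-$.
\item[(iii)] $m<0<M$, and $\log\kappa(\lambda)=\Theta(N)$ as $\lambda\to1^-$.
\end{enumerate}
\end{cor}
\begin{proof}
Here $m=\min_p\max_y\E_pU_x$ and $M=\max_p\min_y\E_pU_x$. Almost every game is generic. Adding a constant to $U$ shifts $m$ and $M$, so almost every game has $m\neq0$ and $M\neq0$. Thus Theorem \ref{THM_main} covers the case $m<M$. By the minimax theorem, a strategy that fixes the mean satisfies $Nm\leq\E\U\leq NM$. Hence $\kappa=0$ if $m>M$.

To treat $m=M$, we discard two more null sets. First, the maximin action is unique for almost every $U$. To see this, add $t_x$ to row $x$. The maximin value is a convex function of $t\in\R^{\X}$, and every maximin action is a subgradient. Convex functions are differentiable almost everywhere, and Fubini's theorem gives the claim. Second, fix $y_0\in\Y$ and put
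\begin{align*}
V_x\defeq\big(U(x,y)^j-U(x,y_0)^j\;:\;j\in\{1,2\},\ y\neq y_0\big)\in\R^{2|\Y|-2}.
\end{align*}
The coordinates of $V_x$ are linearly independent polynomials in row $x$, so $V_x$ avoids a given proper subspace for almost every row. Hence, for almost every $U$, any family of at most $2|\Y|-2$ of these vectors is linearly independent.

Now suppose $m=M$ and $\p$ fixes two moments. If $\E_pU_x$ is independent of $y$, its value lies between $m$ and $M$, so $p$ is the unique maximin action $p^*$. By Lemma \ref{LEM_continuation}, every accessible continuation has mean $Nm$. Every mixed action used at an accessible history therefore has $\E_pU_x=m$ for all $y$, and equals $p^*$. Equalizing and normalizing impose $|\Y|$ linear equations on $p^*$, so by uniqueness its support has size at most $|\Y|\leq2|\Y|-2$.

Let the opponent open with $y$ and play $y_0$ thereafter. The utility collected after the first round is independent of the first round, and its law does not depend on $y$. Since two moments are fixed, $\E_{p^*}U_x$ and $\E_{p^*}U_x^2$ are both independent of $y$. That is, $\sum_xp^*_xV_x=0$, a contradiction.
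\end{proof}

\subsection{Fixing Linearly Many Moments}
\label{SEC_linear}

The proof of Theorem \ref{THM_lower}(a) requires two lemmas. The first lets the autocrat keep a scalar balance bounded on every play, even when steering requires mixed actions.

\begin{lem}[Bounded balance]
\label{LEM_balance}
Suppose the game is regular and $[v_-,v_+]\subset(m,M)$. There are bounded intervals $J_s\ni0$ with the following property. For every $s$ and $Q\in J_s$ there is a mixed action $p$ such that, for every $y$, there are numbers $|\hat U_x|\leq C$ with
\begin{align*}
\E_p\hat U_x=\E_pU_x\qquad\text{and}\qquad Q+w-\hat U_x\in J_{T_x}\quad\forall\:x\in\X_s,\ w\in[v_-,v_+].
\end{align*}
\end{lem}
\begin{proof}
Apply Lemma \ref{LEM_steering} with $m+\tau\leq v_-$ and $v_+\leq M-\tau$. Let $J_s=[\phi^-(s)-L,\phi^+(s)+L]$ for a large constant $L$. If $Q\geq0$, take $p=p^+_s$ and
\begin{align*}
\hat U_x\defeq\sum_{x'}p_{x'}\big[U_{x'}+\phi^+(T_{x'})\big]-\phi^+(T_x).
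\end{align*}
This has the required mean and is bounded independently of $L$. By (\ref{EQN_up}),
\begin{align*}
Q+w-\hat U_x\leq Q-\phi^+(s)+\phi^+(T_x)\leq\phi^+(T_x)+L.
\end{align*}
Also $Q+w-\hat U_x\geq v_--\hat U_x\geq\phi^-(T_x)-L$ if $L$ is large. If $Q<0$, argue symmetrically with $p^-_s$, $\phi^-$ and (\ref{EQN_down}).
\end{proof}

The second lemma moves a point mass to the origin, at the price of a small density on the right.

\begin{lem}[Extrapolation]
\label{LEM_extrapolation}
Let $k,\ell\geq1$ and $|t|\leq\ell$. There are a number $\alpha_t$ and a function $h_t$ supported in $[\ell,\infty)$, depending measurably on $t$, such that $\delta_t\equiv\alpha_t\delta_0+h_t$ and
\begin{align*}
|\alpha_t-1|\leq\frac{C|t|}{\ell},\qquad
|h_t(z)|\leq\frac{C|t|}{\ell^2}\Big(1+\frac z\ell\Big)^{-3/2}e^{-z/(4\ell k)}\quad(z\geq0).
\end{align*}
The constant $C$ is absolute.
\end{lem}
\begin{proof}
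Let $L_0,\ldots,L_k$ be the Lagrange polynomials for the nodes $0,1^2,\ldots,k^2$, and let $|w|\leq1$. Then $L_0(w)=\prod_{j=1}^k(1-w/j^2)=1+O(|w|)$. For $i\geq1$ we have $\prod_{0\leq j\leq k,\,j\neq i}|i^2-j^2|=\frac12(k+i)!\,(k-i)!$ and
\begin{align*}
\frac{(k!)^2}{(k+i)!\,(k-i)!}=\prod_{j=1}^i\Big(1-\frac{i}{k+j}\Big)\leq e^{-i^2/(2k)}.
\end{align*}
It follows that
\begin{align*}
|L_i(w)|\leq\frac{2|w|}{i^2}\,e^{-i^2/(2k)}\prod_{j\geq1}\big(1+j^{-2}\big).
\end{align*}
For $f\in\Pol_k$ and $\sigma>0$ we have $f(t)=\sum_iL_i(t/\sigma)f(\sigma i^2)$. Average this identity over $\sigma\in[\ell,2\ell]$. The term $i=0$ gives $\alpha_t$, and the others give
\begin{align*}
h_t(z)=\sum_{1\leq i\leq k\,:\ \ell i^2\leq z\leq2\ell i^2}\frac{L_i(ti^2/z)}{\ell i^2}.
\end{align*}
The sum has at most $\sqrt{z/\ell}$ terms. Each has $i^2\geq z/(2\ell)$ and $|ti^2/z|\leq|t|/\ell$, and the bound follows.
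\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_lower}(a)]
We may assume $v>0$. Choose $0<\tau\leq v/2$ with $[v-\tau,v+\tau]\subset(m,M)$ and apply Lemma \ref{LEM_balance} to this interval. We will choose $\eta\in(0,1)$ small, then $\ell$ large, and then $\eps$ small. The constants below are independent of these choices. Put
\begin{align*}
k\defeq\Big\lfloor\frac{vN}{16\ell}\Big\rfloor,\qquad
\Omega(z)\defeq\Big(1+\frac z\ell\Big)^{-1/2}e^{-4\eps z/v}\quad(z>-\ell).
\end{align*}
The function $\Omega$ is convex and decreasing, and $e^{-z/(4\ell k)}\leq e^{-4\eps z/v}$ for $z\geq0$.

A \textbf{debt} in state $s$ is a signed measure $e=Q\delta_0+\psi$, where $Q\in J_s$, the function $\psi$ vanishes on $(-\infty,0]$, and
\begin{align*}
|\psi(z)|\leq\eta\,\Omega(z-Q)\quad\forall\:z>0.
\end{align*}
For $f\in\Pol_k$ let $F(z)\defeq\E f(z+v\ttt)$, which again lies in $\Pol_k$. To a debt $e$ we attach the promise
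\begin{align*}
\mu_e(f)\defeq F(0)+\int F'\,de.
\end{align*}
These promises form a bounded set $\K_s$, because $\Omega$ decays exponentially. The debt $e=0$ promises the moments of $v\ttt$. So it is enough to verify the hypothesis of Theorem \ref{THM_promises}.

Let $I_t$ be the signed measure $g\mapsto\int_0^tg(z)\,dz$. Conditioning on whether $\ttt=1$ shows that
\begin{align*}
\eps f(z)+\lambda F(z)=F(z-v)=F(0)+\int F'\,dI_{z-v}.
\end{align*}
Hence (\ref{EQN_bellman}) holds for $\mu_e$ once we find $p$, and for each $y$ debts $e_x$ in the states $T_x$, such that
\begin{align}
\label{EQN_debt}
e\equiv\E_p\big[I_{U_x-v}+\lambda\,\delta_{U_x}*e_x\big].
\end{align}
Take $p$ from Lemma \ref{LEM_balance}, and fix $y$.

\medskip\noindent\underline{The new balance}. For $w\in[v-\tau,v+\tau]$ let $Q_x\defeq Q+w-\hat U_x\in J_{T_x}$, and let
\begin{align*}
\zeta_w\defeq Q\delta_0+\psi\mathbf{1}_{(0,u]}-\E_p\big[I_{U_x-v}+\lambda Q_x\delta_{U_x}\big].
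\end{align*}
This measure is supported in $[-C,C]$ and has total variation at most $C$. Since $\E_p\hat U_x=\E_pU_x$, its mass is $v-w+O(\eta+\eps)$. With $\alpha_t$ from Lemma \ref{LEM_extrapolation}, we get
\begin{align*}
\int\alpha_t\,d\zeta_w(t)=v-w+O\big(\eta+\eps+\ell^{-1}\big).
\end{align*}
We choose the parameters so that the error is less than $\tau$. The left side is continuous in $w$, so it vanishes at some $w\in[v-\tau,v+\tau]$, which we now fix. Then $\zeta_w\equiv h\defeq\int h_t\,d\zeta_w(t)$. The function $h$ is supported in $[\ell,\infty)$, and
\begin{align*}
|h(z)|\leq\frac{C\,\Omega(z)}{\ell(\ell+z)}.
\end{align*}
Put $\tilde\psi\defeq\psi\mathbf{1}_{(u,\infty)}+h$, which vanishes on $(-\infty,u]$. We have shown that
\begin{align}
\label{EQN_remainder}
e-\E_p\big[I_{U_x-v}+\lambda Q_x\delta_{U_x}\big]\equiv\tilde\psi.
\end{align}
Since $Q$ is bounded, $\Omega(z)\leq2\Omega(z-Q)$ for $z>0$, and so
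\begin{align}
\label{EQN_remainder_bound}
|\tilde\psi(z)|\leq\Omega(z-Q)\Big(\eta+\frac{C}{\ell(\ell+z)}\Big).
\end{align}

\medskip\noindent\underline{The new density}. It remains to share $\tilde\psi$ among the outcomes $x$. For $z>u$ put $\bar\Omega(z)\defeq\lambda\,\E_p\Omega(z-U_x-Q_x)$. Note that $\E_p[U_x+Q_x]=Q+w\geq Q+v/2$. Bounding $\Omega$ below by its tangent at $z-Q$ gives
\begin{align*}
\bar\Omega(z)\geq\lambda\,\Omega(z-Q)\Big(1+2\eps+\frac{v}{4(\ell+z-Q)}\Big)
\geq\Omega(z-Q)\Big(1+\frac{v}{16(\ell+z)}\Big).
\end{align*}
Comparing with (\ref{EQN_remainder_bound}), we find $|\tilde\psi|\leq\eta\bar\Omega$ as soon as $\ell\geq16C/(\eta v)$. Define $\psi_x$ by
\begin{align*}
\psi_x(z-U_x)\defeq\frac{\tilde\psi(z)}{\bar\Omega(z)}\,\Omega(z-U_x-Q_x)\quad\text{for }z>u,
\end{align*}
and $\psi_x(z-U_x)\defeq0$ for $z\leq u$. Then $e_x\defeq Q_x\delta_0+\psi_x$ is a debt in state $T_x$, and $\lambda\E_p[\delta_{U_x}*\psi_x]=\tilde\psi$. Together with (\ref{EQN_remainder}), this is (\ref{EQN_debt}).
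\end{proof}

\begin{rem}
This construction never takes convex combinations of promises, and it uses only the actions $p^\pm_s$. When these are pure, as they can be in the Prisoner's Dilemma, the resulting strategy is deterministic.
\end{rem}

\subsection{Fixing Exponentially Many Moments}
\label{SEC_exponential}

For parameters $\ell\geq1$ and $0<r\leq1/(2\ell)$, define a weight and a norm by
\begin{align*}
\omega(z)\defeq\frac1\ell\Big(1+\frac{|z|}\ell\Big)^{-2}e^{-2r|z|},\qquad
\|g\|\defeq\sup_{z\in\R}\frac{|g(z)|}{\omega(z)}.
\end{align*}
We will use the inequalities
\begin{align}
\label{EQN_norm}
\|g_1*g_2\|\leq16\,\|g_1\|\,\|g_2\|,\qquad\|\delta_t*g\|\leq(1+|t|)^2e^{2r|t|}\,\|g\|.
\end{align}
The first holds because one of $|t|$ and $|z-t|$ is at least $|z|/2$, and the second follows from the triangle inequality. In the next two lemmas all constants are absolute.

\begin{lem}[Smoothing kernel]
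\label{LEM_kernel}
Let $r$ be sufficiently small in terms of $\ell$, and let $k=\lfloor e^{1/(8\ell r)}\rfloor$. There is a continuously differentiable function $\rho$ with $\rho\equiv\delta_0$, $\|\rho\|\leq C$ and $\|\rho'\|\leq C/\ell$.
\end{lem}
\begin{proof}
Write $\hat g(\theta)=\int g(z)e^{i\theta z}dz$. Fix a real even Schwartz function $\sigma$ with $0\leq\hat\sigma\leq1$ and $\hat\sigma=1$ on $[-1,1]$. The function
\begin{align*}
\rho_1(z)\defeq\ell^{-1}\sigma(z/\ell)\,e^{-r^2z^2}
\end{align*}
satisfies the two norm bounds. We correct its moments by a very small perturbation.

Let $\gamma(\theta)=(2r\sqrt\pi)^{-1}e^{-\theta^2/(4r^2)}$. For complex $\theta$,
\begin{align*}
1-\hat\rho_1(\theta)=\int_{|t|\geq1/\ell}\big(1-\hat\sigma(\ell t)\big)\gamma(\theta-t)\,dt.
\end{align*}
In the strip $|\im\theta|\leq3r$ we have $|\gamma(\theta-t)|\leq e^{9/4}\gamma(\re\theta-t)$. Thus $|1-\hat\rho_1|\leq C$ in this strip, and $|1-\hat\rho_1|\leq Ce^{-1/(16\ell^2r^2)}$ in the part where $|\re\theta|\leq1/(2\ell)$.

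Next let $B(\theta)\defeq\tanh^{2k}\big(\pi\theta/(12r)\big)$. In the same strip the hyperbolic tangent has modulus at most $1$. Hence $|B|\leq1$ and
\begin{align*}
|1-B(\theta)|\leq k\,\big|\cosh\big(\pi\theta/(12r)\big)\big|^{-2}\leq4k\,e^{-\pi|\re\theta|/(6r)}.
\end{align*}
Put $H\defeq(1-\hat\rho_1)(1-B)$. Its first factor is small for $|\re\theta|\leq1/(2\ell)$, and its second factor is small elsewhere. Since $\pi/12>1/4$, we obtain
\begin{align*}
\int_\R(1+|t|)\,|H(t+ib)|\,dt\leq Ce^{-1/(8\ell r)}\quad\text{for }|b|\leq3r.
\end{align*}
Let $\rho_2$ be the inverse Fourier transform of $H$. It is real, because $H$ is real and even on $\R$. Shifting the contour to $\im\theta=\pm3r$ gives
\begin{align*}
|\rho_2(z)|+|\rho_2'(z)|\leq Ce^{-1/(8\ell r)}e^{-3r|z|}.
\end{align*}
Since $(\ell+|z|)^2e^{-r|z|}\leq Cr^{-2}$, the right side is at most $\omega(z)/\ell$ when $r$ is small. So $\rho\defeq\rho_1+\rho_2$ satisfies the norm bounds. Finally, $1-\hat\rho=(1-\hat\rho_1)B$ vanishes to order at least $2k$ at the origin, which implies $\rho\equiv\delta_0$.
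\end{proof}

Imagine a traveller who walks at unit speed from $0$ to a destination $z$ and then stays there. Let $\pi_z$ be the law of the traveller's position at an exponential time $\mathbf{e}$ of rate $r$, that is, the law of $\sgn(z)\min\{|z|,\mathbf{e}\}$. Let $D$ be the probability density proportional to $\omega(z)e^{r|z|}$. Its normalizing integral lies in $[e^{-1},2]$. Put
\begin{align*}
\bar\pi\defeq\int\pi_z\,D(z)\,dz.
\end{align*}
Any small perturbation of $\bar\pi$ can be produced by perturbing the law of the destination.

\begin{lem}[Choice of destination]
\label{LEM_destination}
The measure $\bar\pi$ has a density, and $\|\bar\pi\|\leq C$. For every measurable $g$ with $\|g\|<\infty$ there is a function $A$ such that
\begin{align*}
\int\pi_z\,A(z)\,dz=g,\qquad\int A=\int g,\qquad|A|\leq C\|g\|D.
\end{align*}
\end{lem}
\begin{proof}
We consider the positive half-line, the negative one being symmetric. For integrable $A$ and $t\geq0$, the mixture $\int\pi_zA(z)\,dz$ gives mass $e^{-rt}\int_t^\infty A$ to $(t,\infty)$. It has no atom at $0$. In particular $\bar\pi$ has density $e^{-rt}\big(D(t)+r\int_t^\infty D\big)$. This is at most $2e^{-rt}D(t)\leq C\omega(t)$, because $e^{rt}D(t)$ is decreasing.

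Given $g$, take $A(t)=e^{rt}\big(g(t)-r\int_t^\infty g\big)$. Then $\int_t^\infty A=e^{rt}\int_t^\infty g$, which yields both identities. The bound on $A$ follows from $\int_t^\infty\omega\leq\omega(t)/(2r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_lower}(b)]
After multiplying $U$ by a constant we may assume $m\leq-3$ and $M\geq3$. Apply Lemma \ref{LEM_steering} with $\tau=1$, and add constants to $\phi^\pm$ so that $\phi^+\leq0\leq\phi^-$.

\medskip\noindent\underline{Following the traveller}. The running total will follow a traveller, and $d$ will denote the total minus the traveller's position. The autocrat plays $p=p^-_s$ if $d\geq0$, and $p=p^+_s$ otherwise. Define
\begin{align*}
W(d,s)\defeq e^{a(d+\phi^-(s))}+e^{-a(d+\phi^+(s))}\geq e^{a|d|}.
\end{align*}
For a sufficiently small constant $a>0$ there is a constant $C_1$ such that
\begin{align}
\label{EQN_lyapunov}
\E_pW(d+U_x-w,T_x)\leq\Big(1-\frac a2\Big)W(d,s)+C_1\quad\forall\:y\in\Y_s,\ |w|\leq1.
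\end{align}
Indeed, suppose $d\geq0$. By (\ref{EQN_down}) the increment of $d+\phi^-(s)$ is bounded and has mean at most $-1$. So the first term of $W$ is multiplied in expectation by at most $1-a+Ca^2$, while the second term remains bounded. The case $d<0$ is symmetric.

\medskip\noindent\underline{The promises}. We will choose $\ell$ large and then $\eps$ small. The constants below are independent of both. Define $r$ by $e^{-r}=1-2\eps$, and take $k$ and $\rho$ from Lemma \ref{LEM_kernel}. As $r\leq3\eps$, it suffices to fix these $k$ moments. Let
\begin{align*}
\chi(d,s)\defeq\max\big\{0,\,1-\eps W(d,s)/C_1\big\},\qquad
\nu(d,z,s)\defeq\chi(d,s)\,\delta_{-d}*\pi_z+\big(1-\chi(d,s)\big)\bar\pi.
\end{align*}
The weight $\chi$ lets the autocrat gradually abandon a traveller who is too far away. The probability measure
\begin{align*}
R\defeq\sum_{n\geq0}2^{-n-1}\bar\pi^{*n}
\end{align*}
has finite moments and satisfies $(2\delta_0-\bar\pi)*R=\delta_0$. Let $\K_s$ consist of the promises $\nu(d,z,s)*R$ with $z\in\R$ and $\chi(d,s)>0$. This set is bounded, since $\chi>0$ bounds $|d|$ and the moments of $\pi_z$ are bounded uniformly in $z$. For small $\eps$ we have $\chi(0,s)\geq1/2$ for all $s$.

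There is an absolute constant $c_0>0$ such that
\begin{align}
\label{EQN_room}
\int g=0\ \text{ and }\ \|g\|\leq c_0\quad\Longrightarrow\quad(\bar\pi+g)*R\in\conv\K_s\quad\forall\:s.
\end{align}
To see this, take $A$ from Lemma \ref{LEM_destination}. Then $D+A/\chi(0,s)$ is a probability density, and the average of $\nu(0,z,s)$ against it is $\bar\pi+g$. In a finite dimensional space, the average of a bounded set under a probability measure lies in its convex hull. This proves (\ref{EQN_room}). Taking $g=0$ shows that $\nu(d,z,s)*R\in\conv\K_s$ also when $\chi(d,s)=0$.

Fix $\nu=\nu(d,z,s)$ with $\chi=\chi(d,s)>0$, write $W=W(d,s)$, and let $p$ be as above. Fix $y$. By the identity for $R$, equation (\ref{EQN_bellman}) holds for $\nu*R$ if
\begin{align}
\label{EQN_reduced}
\nu\equiv\E_p\big[\delta_{U_x}*(2\eps\delta_0-\eps\bar\pi+\lambda\nu_x)\big]
\end{align}
for some measures $\nu_x$ with $\nu_x*R\in\conv\K_{T_x}$. We now construct them.

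\medskip\noindent\underline{One round}. The traveller moves by $w\defeq\sgn(z)\min\{|z|,1\}$. Conditioning on whether $\mathbf{e}\leq1$ gives
\begin{align}
\label{EQN_journey}
\pi_z=2\eps\vartheta+(1-2\eps)\,\delta_w*\pi_{z-w}
\end{align}
for a probability measure $\vartheta$ on $[-1,1]$. Put $d_x\defeq d+U_x-w$, $\chi_x\defeq\chi(d_x,T_x)$ and $\bar\chi\defeq\E_p\chi_x$. By (\ref{EQN_lyapunov}) we have $\bar\chi\geq\chi+a\eps W/(2C_1)-\eps$. Since $\chi=1-\eps W/C_1$, it follows that
\begin{align*}
\lambda\bar\chi-(1-2\eps)\chi=\lambda(\bar\chi-\chi)+\eps\chi
\geq\frac{\eps W}{C_1}\Big(\frac{\lambda a}2-\eps\Big)\geq c\,\eps W.
\end{align*}
In particular $0<\bar\chi\leq1$, and the numbers
\begin{align*}
\beta\defeq(1-2\eps)\chi/\bar\chi,\qquad\xi\defeq\lambda-\beta
\end{align*}
satisfy $\beta>0$ and $\xi\geq c\,\eps W$. For a function $g$ to be determined, define $\nu_x$ by
\begin{align}
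\label{EQN_next}
\lambda\nu_x\defeq\beta\,\nu(d_x,z-w,T_x)+\xi\big(\bar\pi+\xi^{-1}\delta_{-U_x}*g\big).
\end{align}
The first term continues the present journey and the second begins a new one. Substitute (\ref{EQN_journey}) and (\ref{EQN_next}) in (\ref{EQN_reduced}). Because $\delta_{U_x}*\delta_{-d_x}=\delta_{w-d}$ for every $x$, the terms containing $\pi_{z-w}$ cancel. What remains is the condition $g\equiv\zeta_1+\zeta_2*\bar\pi$, where
\begin{align*}
\zeta_1&\defeq2\eps\chi\,\delta_{-d}*\vartheta-2\eps\,\E_p\delta_{U_x},\\
\zeta_2&\defeq(1-\chi)\delta_0+\eps\,\E_p\delta_{U_x}-\E_p\big[(\lambda-\beta\chi_x)\delta_{U_x}\big].
\end{align*}
Since $\rho\equiv\delta_0$, this condition is met by
\begin{align*}
g\defeq\rho*\zeta_1+\rho*\zeta_2*\bar\pi.
\end{align*}

\medskip\noindent\underline{The correction is small}. The coefficients $\lambda-\beta\chi_x$ are nonnegative, with mean $\eps+(1-2\eps)(1-\chi)$. So the masses of $\zeta_1$ and $\zeta_2$ are $-2\eps(1-\chi)$ and $2\eps(1-\chi)$. Both are $O(\eps^2W)$, and $\int g=0$. Moreover, $\zeta_1$ has total variation at most $4\eps$ and is supported where $|t|\leq|d|+C$. The measure $\zeta_2$ has total variation at most $C\eps W$ and is supported in $[-u,u]$. Therefore
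\begin{align*}
\int e^{a|t|}\,d|\zeta_i|(t)\leq C\eps W\quad\text{for }i=1,2.
\end{align*}
When $4r\leq a$, Lemma \ref{LEM_kernel} and (\ref{EQN_norm}) give
\begin{align*}
\|\delta_t*\rho-\rho\|\leq|t|(1+|t|)^2e^{2r|t|}\|\rho'\|\leq Ce^{a|t|}/\ell.
\end{align*}
Write $\rho*\zeta_i=\zeta_i(\R)\rho+\int(\delta_t*\rho-\rho)\,d\zeta_i(t)$. Using (\ref{EQN_norm}) and $\|\bar\pi\|\leq C$, we conclude that $\|g\|\leq C\eps W(\eps+\ell^{-1})$. Hence
\begin{align*}
\big\|\xi^{-1}\delta_{-U_x}*g\big\|\leq C(\eps+\ell^{-1})\leq c_0
\end{align*}
for $\ell$ large and $\eps$ small. By (\ref{EQN_room}) and (\ref{EQN_next}), $\nu_x*R\in\conv\K_{T_x}$. Theorem \ref{THM_promises} completes the proof.
\end{proof}

\subsection{The Upper Bounds}
\label{SEC_upper}

\begin{proof}[Proof of Theorem \ref{THM_upper}(a)]
Suppose $\p$ fixes $k$ moments. Define $h$ by $e^{hu}=1+\eps/2$, so that $h\geq\eps/(3u)$. Against any opponent,
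\begin{align*}
\E e^{h|\U|}\leq\frac{\eps e^{hu}}{1-\lambda e^{hu}}\leq2.
\end{align*}
Thus $\Phi_\q(w)\defeq\E e^{iw\U}$ is continuous and bounded by $2$ on the strip $|\im w|\leq h$, and analytic inside it. Any difference $\Phi_\q-\Phi_{\q'}$ vanishes to order at least $k$ at $0$. The map $w\mapsto\tanh(\pi w/(4h))$ takes the open strip conformally onto the unit disk, so the Schwarz lemma bounds this difference by $4|\tanh(\pi w/(4h))|^k$. For real $X$ and $|Y|\leq\pi/4$,
\begin{align*}
|\tanh(X+iY)|^2=\frac{\cosh2X-\cos2Y}{\cosh2X+\cos2Y}\leq\exp\Big(-\frac{2\cos2Y}{\cosh2X}\Big).
\end{align*}
Hence, for $\theta>0$ and $|b|\leq h$,
\begin{align}
\label{EQN_schwarz}
\big|\Phi_\q(\theta+ib)-\Phi_{\q'}(\theta+ib)\big|\leq4\exp\Big(-A\cos\frac{\pi b}{2h}\Big),
\qquad A\defeq\frac{k}{\cosh(\pi\theta/(2h))}.
\end{align}

\medskip\noindent\underline{Generic games}. Pick distinct actions $y^+_s,y^-_s$ in each state. By Kronecker's theorem, the positive multiples of a vector with rationally independent coordinates are dense in the torus. So there is $\theta>0$, depending only on the game, such that
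\begin{align*}
\pm\theta\,U(x,y^\pm_s;s)\in(\pi/8,\pi/4)\pmod{2\pi}\quad\forall\:x,s.
\end{align*}
Consider the phase $\theta\Z_n$, reduced to $(-\pi,\pi]$. Let $\q$ play $y^+_s$ when the phase is below $\pi/2$, and $y^-_s$ otherwise. The phase then lies in $[\pi/8,3\pi/4]$ for all $n\geq1$, so $\im\Phi_\q(\theta)\geq\sin(\pi/8)>1/4$. The mirror image strategy $\q'$ has $\im\Phi_{\q'}(\theta)<-1/4$. Now (\ref{EQN_schwarz}) gives $A\leq\log8$.

\medskip\noindent\underline{Additive games}. Take $\theta=\pi/\mathsf{c}$. Let $\Phi_q$ correspond to the opponent who, independently in each round, plays $y^1_s$ with probability $q$ and $y^0_s$ otherwise. The choice in the final round is independent of everything else that determines $\U$. So $\Phi_q(w)$ has the factor $1-q+qe^{i\mathsf{c}w}$. At $w=\theta+ib$ this factor vanishes for $q=(1+e^{-\mathsf{c}b})^{-1}$. By (\ref{EQN_schwarz}),
\begin{align*}
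|\Phi_{1/2}(\theta+ib)|\leq4\exp\Big(-A\cos\frac{\pi b}{2h}\Big)\quad\forall\:|b|\leq h.
\end{align*}
The function $\Phi_{1/2}(w)\exp\big(Ae^{\pi(w-\theta)/(2h)}\big)$ is bounded on the half-strip $\re w\leq\theta$, $|\im w|\leq h$. Its modulus is at most $4$ on the vertical side, and at most $2$ on the horizontal sides, where the exponent is imaginary. By the maximum principle for bounded analytic functions, its value at $0$ is at most $4$. Since $\Phi_{1/2}(0)=1$, this says $A\leq e^{\pi\theta/(2h)}\log4$.

\medskip In both cases $k\leq3e^{\pi\theta/h}\leq3e^{3\pi\theta uN}$, which is at most $e^{CN}$.
\end{proof}

The linear upper bound rests on the following statement about measures that live mostly on a half-line.

\begin{lem}[Moments determine the measure near its edge]
\label{LEM_edge}
Let $\eps_j\to0^+$ and $k_j\eps_j\to\infty$. Let $\Delta_j$ be signed measures that annihilate $\Pol_{k_j}$. Suppose that for some $a,C>0$ and all integers $i$,
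\begin{align}
\label{EQN_tails}
|\Delta_j|\big([i,i+1)\big)\leq
\begin{cases}
Ce^{-a\eps_ji}&\text{if }i\geq0,\\
Ce^{ai}&\text{if }i<0.
\end{cases}
\end{align}
If $\Delta_j\to\Delta$ against continuous functions of compact support, then $\Delta=0$.
\end{lem}
\begin{proof}
The polynomials $\Pi_K(z)\defeq\prod_{i=1}^K(1-z/i^2)$ converge locally uniformly to the entire function $\Pi(z)\defeq\sin(\pi\sqrt z)/(\pi\sqrt z)$. For every real $z$,
\begin{align}
\label{EQN_product_crude}
|\Pi_K(z)|\leq\Pi(-|z|)\leq\min\{1,|z|^{-1/2}\}\,e^{\pi\sqrt{|z|}}.
\end{align}
For $z\geq0$ we also have
\begin{align}
\label{EQN_product}
|\Pi_K(z)|\leq\min\{1,z^{-1/2}\}\,e^{2\pi z/K}.
\end{align}
If $z\geq K^2/4$, this follows from (\ref{EQN_product_crude}). Otherwise it follows from $|\Pi(z)|\leq\min\{1,z^{-1/2}\}$ and $\prod_{i>K}(1-z/i^2)\geq e^{-2z/K}$.

Fix $z_0\in\R$ and $t>0$, and put $K_j=\lfloor k_j/5\rfloor$. The measure $\Delta_j$ annihilates
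\begin{align*}
f_j(z)\defeq\Pi_{K_j}(z-z_0)^4\,\Pi_{K_j}(t^2z).
\end{align*}
With constants depending on $z_0$ and $t$, we have $|f_j(z)|\leq C(1+z)^{-2}e^{Cz/K_j}$ for $z\geq0$, and $|f_j(z)|\leq Ce^{C\sqrt{|z|}}$ for $z\leq0$. For large $j$ we have $C/K_j\leq a\eps_j$. So (\ref{EQN_tails}) makes the tails of $\int f_j\,d\Delta_j$ uniformly small, and in the limit
\begin{align}
\label{EQN_limit}
\int\Pi(t^2z)\,d\tilde\Delta(z)=0\quad\forall\:t>0,\qquad\text{where }d\tilde\Delta\defeq\Pi(z-z_0)^4\,d\Delta.
\end{align}
The measure $|\tilde\Delta|$ is finite, and it integrates $e^{a|z|/2}$ over $z\leq0$. For $w>0$, a Gaussian integral gives
\begin{align*}
\int_0^\infty\Pi(t^2z)\,t^2e^{-\pi^2t^2/(4w)}\,dt=c_w\,e^{-wz}\quad\forall\:z\in\R,
\end{align*}
with $c_w>0$. Integrate (\ref{EQN_limit}) against this weight for $0<w<a/2$. Fubini's theorem applies, since $|\Pi|\leq1$ on $[0,\infty)$ and $\Pi>0$ on $(-\infty,0]$. Thus the Laplace transform of $\tilde\Delta$ vanishes on an interval, and $\tilde\Delta=0$. As $\Pi(0)=1$, the measure $\Delta$ vanishes near the arbitrary point $z_0$.
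\end{proof}

Say that a stationary strategy $(q_s)$ of the opponent \textbf{pushes to the right} if it satisfies (\ref{EQN_opponent}) with some function in place of $\phi^-$ and some positive number in place of $m-\tau$. Given such a strategy, let $\q^y$ open with $y\in\Y_{s_0}$ and follow $(q_s)$ afterwards.

\begin{lem}[Undiscounted occupation measures]
\label{LEM_green}
Suppose $(q_s)$ pushes to the right and $\limsup_{\lambda\to1^-}\kappa(\lambda)/N=\infty$. Then the autocrat has a strategy for which the measure $G^y\defeq\sum_{n\geq1}\Law(\Z_n)$, computed against $\q^y$, does not depend on $y$.
\end{lem}
\begin{proof}
Choose $\lambda_j\to1^-$ and strategies $\p_j$ that fix $k_j$ moments at $\lambda_j$, where $k_j\eps_j\to\infty$. There are countably many histories, so along a subsequence $\p_j$ converges at every history to a strategy $\p$. Let
\begin{align}
\label{EQN_green}
G^y_j\defeq\sum_{n\geq1}\lambda_j^{n-1}\Law(\Z_n),
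\end{align}
computed for $\p_j$ against $\q^y$. By (\ref{EQN_occupation}), $G^y_j-G^{y'}_j$ annihilates $\Pol_{k_j}$.

After the first round, the running total plus a bounded function of the state has bounded increments, whose conditional means exceed a positive constant. As in (\ref{EQN_lyapunov}), expanding the exponential gives $a>0$ and $\gamma<1$ such that
\begin{align}
\label{EQN_drift}
\E\big[e^{-a(\Z_{n+l}-\Z_n)}\,\big|\,\text{the first $n$ rounds}\big]\leq C\gamma^l\quad\forall\:n,l\geq0,
\end{align}
for every strategy of the autocrat. In particular $\P(\Z_n\leq z)\leq Ce^{az}\gamma^n$. This shows that $G^y_j([i,i+1))\leq Ce^{ai}$. It also shows that $G^y_j\to G^y$ against continuous functions of compact support, because each term of (\ref{EQN_green}) converges.

For $i\geq0$, the first visit to $[i,i+1)$ takes at least $i/u$ rounds. By (\ref{EQN_drift}) the expected number of later visits is bounded. Hence $G^y_j([i,i+1))\leq Ce^{-\eps_ji/u}$. Lemma \ref{LEM_edge} now gives $G^y=G^{y'}$.
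\end{proof}

\begin{proof}[Proof of Theorem \ref{THM_upper}(b)]
We may assume $m>0$. By Lemma \ref{LEM_steering} the opponent has a strategy that pushes to the right. If the bound fails, take the strategy given by Lemma \ref{LEM_green}, and let $x$ be an action that it plays with positive probability in the first round. Let $y\neq y'$ be in $\Y_{s_0}$. Then $G^y$ has an atom at $U(x,y;s_0)$. Against $\q^{y'}$, every $\Z_n$ with $n\geq1$ is a sum of utilities that includes some $U(x',y';s_0)$. By rational independence this sum is never $U(x,y;s_0)$. So $G^y\neq G^{y'}$, a contradiction.
\end{proof}

\subsection{Examples}

In both examples the utility is the opponent's payoff, so the strategies are equalizers. No genericity is assumed.

\begin{exmp}[The Prisoner's Dilemma]
Let the payoffs be $\mathsf{T}>\mathsf{R}>\mathsf{P}>\mathsf{S}$ with $\mathsf{P}>0$, for example $(5,3,1,0)$. Then $m=\mathsf{P}$ and $M=\mathsf{R}$. We claim that $\kappa(\lambda)=\Theta(N)$.

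The lower bound is Theorem \ref{THM_lower}(a). For the upper bound, note that constant defection pushes to the right. Given any strategy of the autocrat, let $z_0$ be the least first-round payoff that a defecting opponent receives with positive probability. If the opponent always defects, then $\Z_n\geq z_0$ for all $n\geq1$. If the opponent opens by cooperating, then $\Z_1<z_0$ with positive probability. The two measures $G^y$ therefore differ, and Lemma \ref{LEM_green} gives $\kappa(\lambda)=O(N)$.
\end{exmp}

\begin{exmp}[The two-state donation game]
This game comes from \cite{SU}, and its enforceable means are studied in \cite{PAL}. The states are $H$ and $L$, and the actions are $1$ (cooperate) and $0$ (defect). The next state is $H$ exactly when both players cooperate. The utility is
\begin{align*}
U(x,y;s)=\mathsf{b}_sx-\mathsf{c}y,\qquad\mathsf{b}_H\geq\mathsf{b}_L>\mathsf{c}>0.
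\end{align*}
Equal benefits give the ordinary donation game. Defection by the autocrat makes $U\leq0$, and defection by the opponent makes $U\geq0$, so $m_s=0$. If the autocrat always cooperates, the simple cycles of the game graph have mean utilities $\mathsf{b}_L$, $\mathsf{b}_H-\mathsf{c}$ and the average of the two. The opponent can hold the long-run average to at most $\mathsf{b}_L$ by defecting, and to at most $\mathsf{b}_H-\mathsf{c}$ by cooperating. So the game is regular, with
\begin{align*}
m=0,\qquad M=\min\{\mathsf{b}_L,\mathsf{b}_H-\mathsf{c}\}>0.
\end{align*}

Suppose first that a fee $v\in(0,M)$ is subtracted from the utility in every round. The resulting game is additive, and $0$ lies strictly between its long-run values. Theorems \ref{THM_lower}(b) and \ref{THM_upper}(a) give $\kappa(\lambda)=e^{\Theta(N)}$.

Without the fee, the game lies on the boundary between the two cases of Theorem \ref{THM_main}. We show that $\kappa(\lambda)=\Theta(N)$. The lower bound is again Theorem \ref{THM_lower}(a). Suppose that $\p_j$ fixes $k_j$ moments at $\lambda_j\to1^-$, with $k_j\eps_j\to\infty$. Let $\q^y$ open with $y$ and then defect, and define $G^y_j$ by (\ref{EQN_green}). Let $g_j$ be the supremum of $G^0_j(\{0\})$ when $\p_j$ is replaced by any of its accessible continuations. It is at most $\eps_j^{-1}$. By Lemma \ref{LEM_continuation} we may pass to a continuation with $G^0_j(\{0\})\geq g_j/2$. Along a subsequence these all start in the same state $s$.

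Against $\q^y$, the totals $\Z_1,\Z_2,\ldots$ lie in the locally finite set $\Lambda-\mathsf{c}y$, where $\Lambda$ consists of the nonnegative integer combinations of $\mathsf{b}_L$ and $\mathsf{b}_H$. Each later step is either $0$ or at least $\mathsf{b}_L$. A point first reached in round $n$ receives conditional expected weight at most $\lambda_j^{n-1}(1+g_j)$ in (\ref{EQN_green}). So the measures $G^y_j/(1+g_j)$ satisfy (\ref{EQN_tails}). Along a subsequence they converge, atom by atom, to measures $\Gamma^y$, and Lemma \ref{LEM_edge} gives $\Gamma^0=\Gamma^1$.

Since $0<\mathsf{c}<\mathsf{b}_L$, the point $0$ is not in $\Lambda-\mathsf{c}$. Hence $\Gamma^0(\{0\})=0$, which forces $g_j\to0$. The probability that $\p_j$ opens by defecting is at most $g_j$, so it also tends to $0$. It follows that $\Gamma^0$ has no mass below $\mathsf{b}_s$, whereas $\Gamma^1(\{\mathsf{b}_s-\mathsf{c}\})\geq1$. This is a contradiction.

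Thus an arbitrarily small positive fee, which merely translates the set of enforceable means, raises the number of enforceable moments from $\Theta(N)$ to $e^{\Theta(N)}$.
\end{exmp}

\end{document}
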